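# FLUCTUATIONS OF CONSTRAINED MARKOV DECISION PROCESSES IN THE DISCOUNT FACTOR AND THE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Markov Decision Processes with $N$ states and $K\ge1$ constraints, under discounted, finite-horizon and average cost criteria. Under strict feasibility, the optimal value is known to be continuous in the discount factor and in the horizon. We give this continuity a quantitative form which is uniform over all models.

As the discount factor and the horizon increase, the optimal value changes by $\epsilon$ at most $O(N\epsilon^{-1-K/2}\log(N/\epsilon))$ times. The constant depends only on $K$ and on the margin of feasibility. It does not depend on the transition probabilities or on the number of actions, and no ergodicity is assumed.

For increases of the value, the same bound holds even if the constraint levels are chosen anew at each step. In this form the bound is optimal in both $N$ and $\epsilon$, up to the logarithm. For fixed constraint levels, we show that the best exponent of $1/\epsilon$ exceeds one already for $K=1$, and tends to infinity with $K$.

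## INTRODUCTION

In a constrained Markov Decision Process (MDP), one expected cost is minimized while several others are held below prescribed levels. The discount factor and the horizon which define these costs are seldom dictated by the application. One would therefore like to know how much the optimal value depends on them.

Altman and Shwartz [4] treated this question through the stability of Linear Programs. Assuming irreducibility and strict feasibility, they proved that the optimal value is continuous in the discount factor $\beta$, up to and including the average case $\beta=1$ [4, Theorem 4.1]. They also proved convergence in the horizon for $\beta<1$ [4, Theorem 6.1]. Countable models were treated by Altman [1, 2], singular perturbations by Altman and Gaitsgory [3], and robustness of policies by Zadorojniy and Shwartz [17]. Tidball, Lombardi, Pourtallier and Altman [16] extended the continuity in $\beta$ to multichain models. For unconstrained problems, Feinberg and He [7] recently gave Lipschitz estimates in $\beta<1$, and Neyman [13] proved that the value of a fixed stochastic game is uniformly continuous in the weights given to the stages.

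Near $\beta=1$, any modulus of continuity must depend on the model. Indeed, a transition of probability $\rho$ can move the value by a constant while $1-\beta$ passes from $10\rho$ to $\rho/10$. Ergodic theory meets the same obstacle, and there one replaces rates of convergence by bounds on the number of fluctuations (see e.g. [11]).

Our aim is to prove such a bound for constrained MDPs, jointly in the discount factor and the horizon, and to determine how it depends on the number of constraints. We know of no earlier bound for constrained problems which is independent of both the transition probabilities and the number of actions. The main difficulty is that the Lagrange multiplier moves with the criterion, so that no single unconstrained problem controls the value.

Section 1 describes the model. In Section 2 we reduce the question to a family of scalar costs, and couple two criteria. In Section 3 we show that every increase of the value can be charged to one of at most $2N-1$ nested families of Linear Programs. The grouping of states used there is in the spirit of the hierarchy of Freidlin and Wentzell [9]. Section 4 contains the main result, Theorem 4.1, and a consequence: discounted and finite-horizon values nearly agree at all but a bounded number of time scales. Lower bounds are constructed in Section 5.

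## 1. THE MODEL AND THE CRITERIA

### 1.1 The model

The state space $\mathbf X$ has $N$ elements, and each state has a finite set of actions. Action $a$ moves the process from $y$ to $y'$ with probability $P_{yay'}$. The state and action at time $s$ are $X_s$ and $A_s$.

Policies may be randomized and history dependent. In particular, a random choice among countably many policies, made at time $0$, is equivalent to a policy. We write $P^u_x$ and $E^u_x$ for the law and expectation under policy $u$ from state $x$. Nothing is assumed about the chain structure.

Each pair $(y,a)$ carries a cost vector
$$w(y,a)=\big(c(y,a),d^1(y,a),\dots,d^K(y,a)\big)\in[0,1]^{K+1},\qquad K\ge1 .$$
General costs are brought to this range by an affine change of scale. Throughout,
$$p:=1+K/2 ,$$
and $\kappa$ denotes a positive constant which depends only on $K$ and may change from line to line. The vector of ones is $\mathbf 1$. For a measure $z$ on state-action pairs, $z\cdot w:=\sum_{y,a}z(y,a)w(y,a)$.

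### 1.2 The constrained problem

A *criterion* is a pair $\theta=(\beta,t)$ with $0\le\beta\le1$ and $t\in\{0,1,\dots,\infty\}$. Its *effective horizon* is
$$H(\theta):=\sum_{s=0}^t\beta^s\ge1 ,$$
which is finite unless $\theta=(1,\infty)$. When it is finite, the *weights* of $\theta$ are $\pi_s:=\beta^s/H(\theta)$ for $s\le t$ and $\pi_s:=0$ for $s>t$, and we set
$$W_\theta(x,u)=\big(C_\theta(x,u),D_\theta(x,u)\big):=\sum_s\pi_s\,E^u_x\,w(X_s,A_s).$$
For $\theta=(1,\infty)$, each coordinate of $W_\theta$ is the upper limit of that coordinate of $W_{(1,t)}$ as $t\to\infty$. These are the normalized costs of [4].

Given $V\in\mathbb R^K$, the problem $\mathrm{COP}_\theta(x,V)$ is to minimize $C_\theta(x,u)$ subject to $D_\theta(x,u)\le V$. Its value is denoted by $C^*_\theta(x,V)$. For $0<\eta\le1$, we say that the problem has *margin* $\eta$ if
$$D_\theta(x,u)\le V-\eta\mathbf 1\quad\text{for some policy }u .$$
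Assumption A2 of [4] says that there is a positive margin.

Write $(\beta,t)\preceq(\beta',t')$ if $\beta\le\beta'$ and $t\le t'$. A *chain of length $n$* is a sequence of pairs $(\theta_i,\theta_i')$ such that
$$\theta_1\preceq\theta_1'\preceq\theta_2\preceq\theta_2'\preceq\dots\preceq\theta_n\preceq\theta_n' .$$
Thus along a chain one may raise the discount factor, the horizon, or both. We ask how long a chain can be in two situations:

(i) across each pair, the value of *some* constrained problem increases by $\epsilon$;

(ii) across each pair, the value of one *fixed* constrained problem changes by $\epsilon$, in either direction.

## 2. SCALAR COSTS AND RANDOM HORIZONS

### 2.1 Reduction to scalar costs

The material of this subsection is known in substance (cf. [2, 16]), and is included to keep the paper self-contained. Let $\Lambda$ be the set of probability vectors in $\mathbb R^{K+1}$. For $\lambda\in\Lambda$ put
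$$v^\lambda_\theta(x):=\inf_u\ \lambda\cdot W_\theta(x,u).$$
When $H(\theta)<\infty$, the infimum is attained, by dynamic programming.

We use the following form of the multichain optimality equations [14, Section 9.1]. For the cost $f=\lambda\cdot w$ there are functions $g,h$ on $\mathbf X$ and a stationary deterministic policy $\phi$ such that
$$\sum_{y'}P_{yay'}g(y')\ge g(y),\qquad f(y,a)+\sum_{y'}P_{yay'}h(y')\ge g(y)+h(y)$$
for all $(y,a)$, with equality in both when $a=\phi(y)$. Hence
$$E^u_xf(X_s,A_s)\ge g(x)+E^u_x[h(X_s)-h(X_{s+1})],$$
with equality under $\phi$. It follows that $v^\lambda_{(1,\infty)}=g$ and that this value is attained by $\phi$. Summation by parts gives
$$|v^\lambda_\theta(x)-g(x)|\le 2\|h\|_\infty/H(\theta).\tag{2.1}$$

The set $\mathcal W_\theta(x):=\{W_\theta(x,u)\}_u+\mathbb R_+^{K+1}$ is convex. For $H(\theta)<\infty$ this follows by mixing policies. For $t=\infty$, including the case $\beta=1$, each $v^\lambda_\theta(x)$ is attained by a stationary deterministic policy. Mixing and separation then give
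$$\mathcal W_\theta(x)=\operatorname{conv}\{W_\theta(x,\phi):\phi\text{ stationary deterministic}\}+\mathbb R_+^{K+1}.\tag{2.2}$$

**Lemma 2.1:** *If $\mathrm{COP}_\theta(x,V)$ is feasible and $\mathrm{COP}_{\theta'}(x,V)$ has margin $\eta$, then*
$$C^*_{\theta'}(x,V)-C^*_\theta(x,V)\le\frac2\eta\,\max_{\lambda\in\Lambda}\big[v^\lambda_{\theta'}(x)-v^\lambda_\theta(x)\big]^+ .$$

**Proof:** By convex duality there is $\mu\ge0$ with
$$C^*_{\theta'}(x,V)=\inf_u\big[C_{\theta'}(x,u)+\mu\cdot(D_{\theta'}(x,u)-V)\big].$$
Substituting the policy which provides the margin, we get $0\le1-\eta|\mu|_1$. Thus $1+|\mu|_1\le2/\eta$.

Put $\lambda=(1,\mu)/(1+|\mu|_1)$. Then $C^*_{\theta'}(x,V)=(1+|\mu|_1)v^\lambda_{\theta'}(x)-\mu\cdot V$. Weak duality gives $C^*_\theta(x,V)\ge(1+|\mu|_1)v^\lambda_\theta(x)-\mu\cdot V$. Subtracting proves the claim. ■

**Lemma 2.2:** *If $\mathrm{COP}_\theta(x,V)$ has a positive margin, then $\vartheta\mapsto C^*_\vartheta(x,V)$ is continuous at $\theta$.*

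**Proof:** As $\vartheta\to\theta$ we have $v^\lambda_\vartheta(x)\to v^\lambda_\theta(x)$. For $\theta=(1,\infty)$ this is (2.1), and otherwise it holds because the weights converge in $\ell_1$. These functions are uniformly Lipschitz in $\lambda$, so the convergence is uniform on $\Lambda$.

By the minimax theorem, $\sup_u\min_k(V_k-D^k_\vartheta(x,u))$ equals the minimum of $\mu\cdot V-v_\vartheta^{(0,\mu)}(x)$ over probability vectors $\mu$. Hence a common margin exists near $\theta$, and Lemma 2.1 applies in both directions. ■

### 2.2 Coupling of two criteria

The cost under $\theta$ is the expected cost at an independent random time whose law is given by the weights. The next Lemma makes quantitative the usual coupling of two times which are ordered by their hazard rates (for this order see [15]).

**Lemma 2.3:** *Let $\theta\preceq\theta'$ have weights $\pi,\pi'$ and effective horizons $H\le H'<\infty$. Let $\sigma,\sigma'$ have laws $\pi,\pi'$, and put $r:=1-H/H'$.*

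*(i) $E\sigma\le H$, and $|v^\lambda_\theta(x)-v^\lambda_{\theta'}(x)|\le r$ for all $x$ and $\lambda$.*

*(ii) There is a random time $\tau\in\{0,1,\dots,\infty\}$, independent of $\sigma'$, such that $\min(\tau,\sigma')$ has law $\pi$. With $\gamma_s:=P(\tau=s<\sigma')$ and $\gamma_{-1}:=0$, we have*
$$P(\tau<\sigma')\le4r^{3/4},\qquad\gamma_s\le\pi_s,\qquad\sum_{s\ge0}|\gamma_s-\gamma_{s-1}|\le4/H .$$

**Proof:** Let $\Pi_s=P(\sigma\ge s)$ and $\Pi'_s=P(\sigma'\ge s)$. For $s\le t$,
$$\Pi_s=\pi_s\,H(\beta,t-s)\le\pi_sH ,\tag{2.3}$$
so $E\sigma=\sum_{s\ge1}\Pi_s\le H$. Since $\pi'_s\ge(1-r)\pi_s$, the two laws are within $r$ in total variation. This proves (i).

By (2.3), $\pi_s/\Pi_s\ge\pi'_s/\Pi'_s$ whenever $\Pi_s>0$. Therefore the ratio $\Pi_s/\Pi'_s$, taken to be $0$ when $\Pi_s=0$, is nonincreasing and starts at $1$. Define $P(\tau\ge s)$ to be this ratio. Then $\min(\tau,\sigma')$ has law $\pi$.

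When $\Pi'_s>0$ we have $P(\tau<s)\le\min(1,r/\Pi'_s)\le(r/\Pi'_s)^{3/4}$. Summing over such $s$,
$$P(\tau<\sigma')\le\sum_s(\Pi'_s-\Pi'_{s+1})(r/\Pi'_s)^{3/4}\le\int_0^1(r/\xi)^{3/4}\,d\xi=4r^{3/4}.$$
Finally, $\gamma_s=\pi_s-\pi'_sP(\tau\ge s)$. This is a difference of two nonnegative nonincreasing sequences, each bounded by $1/H$, which gives the last two claims. ■

## 3. CLUSTERS AND NESTED LINEAR PROGRAMS

Fix $0<\delta<1$ throughout this Section. For $h\ge1$, say that $y$ *reaches* $y'$ at scale $h$ if some policy started at $y$ visits $y'$ by time $\lceil\delta^2h\rceil$ with probability at least $1-\delta$. Two states are *linked* if each reaches the other. The connected components of the graph of links are the *$h$-clusters*.

As $h$ grows, links are only added, so clusters only merge. Let $\mathcal S$ be the family of sets which are $h$-clusters for some $h$. Then
$$|\mathcal S|\le2N-1 .\tag{3.1}$$

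For a nonnegative measure $z$ on state-action pairs, define the vector
$$\partial z(y'):=\sum_{y,a}z(y,a)\big[P_{yay'}-1\{y=y'\}\big].$$
The equation $\partial z=0$ is the balance constraint of the Linear Program for the average cost. We relax it as follows. For $S\in\mathcal S$ and $h\ge1$, let $B_S(h)$ consist of the vector $\mathbf 1$ and of all vectors $z\cdot w$, where
$$z\ge0,\qquad\sum_{y,a}z(y,a)=1,\qquad z(y,a)=0\ \text{ for }y\notin S,\qquad\|\partial z\|_1\le1/h .\tag{3.2}$$
These compact subsets of $[0,1]^{K+1}$ shrink as $h$ grows, and they do not depend on $\lambda$. Put
$$b^\lambda_S(h):=\min\{\lambda\cdot\omega:\omega\in B_S(h)\}\in[0,1].$$

We first bound the number of times a nested family can shrink appreciably. The device of passing to a parallel body comes from the approximation theory of convex sets (cf. Dudley [6]).

**Lemma 3.1:** *Let $F_0\supset\dots\supset F_m$ be nonempty compact subsets of $[0,1]^{K+1}$, and let $\rho>0$. Suppose that for each $i\ge1$ some $\lambda\in\Lambda$ satisfies $\min_{F_i}\lambda\cdot\omega\ge\min_{F_{i-1}}\lambda\cdot\omega+\rho$. Then $m\le\kappa\rho^{-p}$.*

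**Proof:** We may assume $\rho\le1$, since otherwise $m=0$. Let $U$ be the Euclidean unit ball. Fix $i$, let $\omega$ be a minimizer in $F_{i-1}$, and let $e=\lambda/|\lambda|_2$. Since $|\lambda|_2\le1$, the cap
$$\{\xi\in\omega+U:\ e\cdot\xi<e\cdot\omega-1+\rho\}$$
lies in $F_{i-1}+U$ and misses $F_i+U$. It contains the interior of a cone of height $\rho$ over a $K$-dimensional ball of radius $\sqrt\rho$. Its volume is thus at least $\rho^{1+K/2}/\kappa$. The $m$ caps are disjoint and lie in $[-1,2]^{K+1}$. ■

The next two Lemmas show that passages between clusters are rare, and that within a cluster the value of the relaxed program can nearly be achieved.

**Lemma 3.2:** *Let $\theta$ have weights $\pi$ and effective horizon $H<\infty$. For all $x$ and $u$,*
$$\sum_s\pi_s\,P^u_x(X_s\text{ and }X_{s+1}\text{ lie in different }H\text{-clusters})\le\frac{2N^2}{\delta^3H}.$$

**Proof:** Fix $y,y'$ in different clusters, so that they are not linked. Call $s$ a jump time if $X_s=y$ and $X_{s+1}=y'$. Divide time into blocks of length $M=\lceil\delta^2H\rceil$.

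After a jump time, a further jump time in the same block requires a passage from $y'$ to $y$, followed by a passage from $y$ to $y'$. Each must take at most $M$ steps. The continuation of $u$ after any history is a policy, so one of these two passages has conditional probability at most $1-\delta$. Hence each block contains at most $1/\delta$ jump times in expectation.

The weights are nonincreasing, so the pair $(y,y')$ contributes at most
$$\frac1\delta\sum_{k\ge0}\pi_{kM}\le\frac1\delta\Big(\frac1H+\frac1M\Big)\le\frac2{\delta^3H}.$$
Now sum over the pairs. ■

**Lemma 3.3:** *Let $S$ be an $H$-cluster, where $H\ge\delta^{-2}$. If a criterion $\vartheta$ satisfies $\delta H\le H(\vartheta)\le H'<\infty$, then*
$$v^\lambda_\vartheta(y)\le b^\lambda_S(H'/\delta)+3N\delta\qquad\text{for all }y\in S,\ \lambda\in\Lambda .$$

**Proof:** Write $v=v^\lambda_\vartheta$ and $b=b^\lambda_S(H'/\delta)$. If $b=1$ there is nothing to prove. Otherwise $b=\lambda\cdot(z\cdot w)$ for some $z$ satisfying (3.2) with $h=H'/\delta$.

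Let $\nu$ be the state marginal of $z$. Take a stationary policy which plays $a$ at $y$ with probability $z(y,a)/\nu(y)$ whenever $\nu(y)>0$, and let $Q$ be its transition matrix. Then $\nu Q-\nu=\partial z$, so $\|\nu Q^s-\nu\|_1\le s\delta/H'$. By Lemma 2.3(i), the cost of this policy from the initial law $\nu$ is at most $b+\delta$. Therefore $v(y_0)\le b+\delta$ for some $y_0\in S$.

Suppose now that $y$ reaches $y'$. From $y$, try to get to $y'$ within $M=\lceil\delta^2H\rceil\le2\delta^2H$ steps, and on arrival start a policy which is optimal for $\vartheta$. The weights are nonincreasing and the costs lie in $[0,1]$, so
$$v(y)\le\delta+M/H(\vartheta)+v(y')\le v(y')+3\delta .$$
Every state of $S$ is joined to $y_0$ by at most $N-1$ links, and the claim follows. ■

We can now compare two criteria. The factor $(1-H/H')^{3/4}$ below is what allows us to treat nearby criteria without losing a power of $\epsilon$.

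**Theorem 3.4:** *Let $\theta\preceq\theta'$ have effective horizons $\delta^{-4}\le H\le H'<\infty$. For all $x$ and $\lambda$,*
$$v^\lambda_{\theta'}(x)-v^\lambda_\theta(x)\le4\Big(1-\frac H{H'}\Big)^{3/4}\max_{S\in\mathcal S}\big[b^\lambda_S(H'/\delta)-b^\lambda_S(\delta^4H)\big]+14N^2\delta .$$

**Proof:** Put $f=\lambda\cdot w$ and omit $\lambda$ from the notation. Let $u$ attain $v_\theta(x)$. Take $\tau$ and $\sigma'$ as in Lemma 2.3, independent of the process under $u$. Let $G=\{\tau<\sigma'\}$ and
$$z(y,a):=P(G,\ X_\tau=y,\ A_\tau=a)=\sum_s\gamma_s\,P^u_x(X_s=y,A_s=a).$$
Since $\min(\tau,\sigma')$ has law $\pi$,
$$v_\theta(x)=E[f(X_{\sigma'},A_{\sigma'});G^c]+z\cdot f .$$

Given $\tau=s<\sigma'$, the law of $\sigma'-s-1$ is given by the weights of $\vartheta_s:=(\beta',t'-s-1)$. Consider the policy which draws $\tau$, follows $u$ up to and including time $\tau$, and then, if $\tau<t'$, acts optimally for $\vartheta_\tau$. Its cost under $\theta'$ is
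$$E[f(X_{\sigma'},A_{\sigma'});G^c]+E[v_{\vartheta_\tau}(X_{\tau+1});G].$$
Consequently
$$v_{\theta'}(x)-v_\theta(x)\le E[v_{\vartheta_\tau}(X_{\tau+1});G]-z\cdot f .\tag{3.3}$$

For each $H$-cluster $S$, let $z_S$ be the restriction of $z$ to the states of $S$, and let $\alpha_S$ be its mass. Then $\sum_S\alpha_S=P(G)$. Let $\varphi$ be the probability that $G$ occurs and $X_\tau,X_{\tau+1}$ lie in different $H$-clusters. Since $\gamma_s\le\pi_s$, Lemma 3.2 gives
$$\varphi\le\frac{2N^2}{\delta^3H}\le2N^2\delta .$$

We estimate the first term in (3.3). By (2.3), $P(\sigma'>s)\le H(\vartheta_s)/H'$ for $s<t'$. By independence, $P(G,\ H(\vartheta_\tau)<\delta H)\le\delta$. Also $H(\vartheta_s)\le H'$. Applying Lemma 3.3 outside these two exceptional events, we obtain
$$E[v_{\vartheta_\tau}(X_{\tau+1});G]\le\sum_S\alpha_S\,b_S(H'/\delta)+3N\delta+\delta+2N^2\delta .\tag{3.4}$$

We turn to the second term. Since $\partial z(y)=\sum_s(\gamma_{s-1}-\gamma_s)P^u_x(X_s=y)$, Lemma 2.3 gives $\|\partial z\|_1\le4/H$. On $S$, the vector $\partial z_S$ equals $\partial z$ minus the flow entering $S$. Off $S$, it equals the flow leaving $S$. Hence
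$$\sum_S\|\partial z_S\|_1\le\|\partial z\|_1+2\varphi\le\frac{8N^2}{\delta^3H}.$$
The clusters with $\|\partial z_S\|_1>\alpha_S/(\delta^4H)$ thus have total mass at most $8N^2\delta$. For every other cluster of positive mass, $z_S/\alpha_S$ satisfies (3.2) with $h=\delta^4H$. Since $f\ge0$ and $b_S\le1$,
$$z\cdot f\ge\sum_S\alpha_S\,b_S(\delta^4H)-8N^2\delta .\tag{3.5}$$
Substitute (3.4) and (3.5) in (3.3). The differences $b_S(H'/\delta)-b_S(\delta^4H)$ are nonnegative, so the bound on $P(G)$ in Lemma 2.3 completes the proof. ■

## 4. SENSITIVITY IN THE DISCOUNT FACTOR AND THE HORIZON

For $0<\epsilon,\eta\le1$ define
$$J(\epsilon):=\frac N{(\eta\epsilon)^{1+K/2}}\,\log\frac{2N}{\eta\epsilon}.$$

**Theorem 4.1:** *Consider any model with $N$ states and $K$ constraints, and any chain $(\theta_i,\theta'_i)$ of length $n$.*

*(i) Suppose that for each $i$ there are $x_i$ and $V^i$ such that $\mathrm{COP}_{\theta_i}(x_i,V^i)$ is feasible, $\mathrm{COP}_{\theta'_i}(x_i,V^i)$ has margin $\eta$, and*
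$$C^*_{\theta'_i}(x_i,V^i)\ge C^*_{\theta_i}(x_i,V^i)+\epsilon .$$
*Then $n\le\kappa J(\epsilon)$.*

*(ii) Fix $x$ and $V$. Suppose that the problem has margin $\eta$ at each criterion of the chain, and that*
$$|C^*_{\theta'_i}(x,V)-C^*_{\theta_i}(x,V)|\ge\epsilon\qquad\text{for all }i .$$
*Then $n\le\kappa J(\epsilon)$.*

**Proof:** (i) Put $\epsilon_0=\eta\epsilon/2$, $\delta=\epsilon_0/(28N^2)$ and $L=\log(1/\delta)$. Then $1\le L\le6\log(2N/(\eta\epsilon))$. By Lemma 2.1 there are $\lambda_i\in\Lambda$ with
$$v^{\lambda_i}_{\theta'_i}(x_i)-v^{\lambda_i}_{\theta_i}(x_i)\ge\epsilon_0 .$$

Since $\theta_i\ne\theta_i'$ for all $i$, only the last pair can involve $(1,\infty)$. Discard it if it does. For the other pairs, let $H_i,H'_i$ be the effective horizons and let $r_i=1-H_i/H'_i$. The intervals $[\log H_i,\log H'_i]$ lie in $[0,\infty)$ and have disjoint interiors. By Lemma 2.3(i),
$$\log(H'_i/H_i)\ge r_i\ge\epsilon_0 .$$
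Hence at most $1+4L/\epsilon_0$ indices have $H_i<\delta^{-4}$. Discard these too.

For each remaining $i$, Theorem 3.4 provides $S_i\in\mathcal S$ with
$$b^{\lambda_i}_{S_i}(H'_i/\delta)-b^{\lambda_i}_{S_i}(\delta^4H_i)\ge\frac{\epsilon_0}{8r_i^{3/4}} .\tag{4.1}$$
For $S\in\mathcal S$ and an integer $k\ge0$, let $I(S,k)$ be the set of indices with $S_i=S$ and $2^{-k-1}<r_i\le2^{-k}$.

Put $m=\lceil10L2^k\rceil+1$, and keep every $m$-th element of $I(S,k)$, starting with the first. Between two consecutive kept indices $i<j$ lie $m-1$ intervals, each of length at least $2^{-k-1}$. So $\log H_j-\log H'_i\ge5L$, that is,
$$H'_i/\delta\le\delta^4H_j .$$

Let $F_0=B_S(\delta^4H_i)$ for the first kept index $i$. Let $F_1,F_2,\dots$ be the sets $B_S(H'_i/\delta)$, as $i$ runs through the kept indices. By (4.1) and the last inequality, these sets satisfy the hypothesis of Lemma 3.1 with $\rho=\epsilon_02^{3k/4}/8$. Therefore
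$$|I(S,k)|\le\kappa\,m\,\rho^{-p}\le\kappa L\,\epsilon_0^{-p}\,2^{k(1-3p/4)}\le\kappa L\,\epsilon_0^{-p}\,2^{-k/8},$$
where we used $p\ge3/2$. Sum over $k$ and, using (3.1), over $S$. Adding the discarded indices gives $n\le\kappa NL\epsilon_0^{-p}\le\kappa J(\epsilon)$.

(ii) List the $2n$ values along the chain in order. Mark the first one. Thereafter, mark each value which differs by at least $\epsilon/2$ from the last marked value. The value at each $\theta'_i$ is marked, for otherwise the values at $\theta_i$ and $\theta_i'$ would both be at distance less than $\epsilon/2$ from the same marked value. So there are at least $n$ steps between consecutive marked values, each of size at least $\epsilon/2$.

The upward steps form a chain. By (i), for each $j\ge0$ at most $\kappa2^{-jp}J(\epsilon)$ of them have size in $[2^{j-1}\epsilon,2^j\epsilon)$. Since $p>1$, their total size is at most $\kappa\epsilon J(\epsilon)$. All values lie in $[0,1]$, so the total size of the downward steps exceeds that of the upward steps by at most $1$. Thus $n\epsilon/2\le\kappa\epsilon J(\epsilon)+1$, which gives the claim. ■

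Discounted and finite-horizon criteria are in general not ordered by $\preceq$. Nevertheless, Theorem 4.1 allows us to compare them. Fix $x$ and $V$. Call an integer $j\ge0$ *sensitive* if there are two criteria, both with effective horizon in $[2^j,2^{j+1}]$, whose optimal values differ by at least $\epsilon$.

**Corollary 4.2:** *If $\mathrm{COP}_\theta(x,V)$ has margin $\eta$ for every $\theta$, then at most $\kappa J(\epsilon)\log(2/(\eta\epsilon))$ integers are sensitive.*

**Proof:** Let $\vartheta_j=(1-2^{-j},2^j-1)$ and $m=\lceil\log_2(16/(\eta\epsilon))\rceil$. Suppose that $2^j\le H(\theta)\le2^{j+1}$. Then $\vartheta_j\preceq\theta$, since $H(\theta)\le\min(t+1,1/(1-\beta))$.

Let $\tilde\theta$ be the coordinatewise minimum of $\theta$ and $\vartheta_{j+m}$. Then $\vartheta_j\preceq\tilde\theta\preceq\vartheta_{j+m}$, and Lemma 2.3(i) gives
$$H(\tilde\theta)\ge\sum_{s\le t}\beta^s(1-s2^{-j-m})\ge H(\theta)(1-2^{1-m}).$$
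By Lemmas 2.3(i) and 2.1, the values at $\theta$ and $\tilde\theta$ differ by at most $\epsilon/4$.

Hence, for each sensitive $j$, some criterion between $\vartheta_j$ and $\vartheta_{j+m}$ has a value which differs from that at $\vartheta_j$ by at least $\epsilon/4$. For $j$ in one residue class modulo $m$, the resulting pairs form a chain. Apply Theorem 4.1(ii) to each class. ■

## 5. LOWER BOUNDS

The examples use only discounted criteria with $t=\infty$. They depend on a large parameter $R$. An action has *index* $j$ if it leaves its state with probability $R^{-j}$, according to a given destination law, and otherwise stays put. *Level* $i>0$ means the discount factor $\beta=1-R^{-i}$.

Under a stationary deterministic policy which uses an action of index $j$, the cost vector of the state is a weighted average of the cost of the action and the mean cost vector at the destination. The latter has weight
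$$\frac{\beta R^{-j}}{1-\beta+\beta R^{-j}}.$$
As $R\to\infty$, this weight tends to $1$ if $j<i$ and to $0$ if $j>i$. Our transition graphs have no cycles other than loops, so this rule determines the limit of each vector $W_\theta(x,\phi)$.

The initial state $x$ will always have an extra action, of cost $(1,0,\dots,0)$, which stays at $x$. All constraint levels will be at least $1/2$, so the margin is $1/2$. The proof of Lemma 2.1 applies to any two convex sets of cost vectors. By (2.2), the optimal values therefore converge, as $R\to\infty$, to those computed from the convex hull of the limit vectors.

For the same reason, once $R$ is fixed we may make all transition probabilities positive, while keeping margin $1/4$ and changing the finitely many values of interest arbitrarily little. Thus the lower bounds hold even under the irreducibility assumption A1 of [4].

**Theorem 5.1:** *For $N\ge3$ and $0<\epsilon\le1/(64K)$, there are a model with $N$ states and a chain which satisfy the hypotheses of Theorem 4.1(i) with $\eta=1/4$ and a single initial state, and for which*
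$$n\ge N\epsilon^{-1-K/2}/\kappa .$$

**Proof:** Let $q\ge1$ be the largest integer such that $\rho:=1/(32Kq^2)\ge2\epsilon$. Put $g(\xi)=|\mathbf 1-\xi|_2^2/(8K)$. Let $\omega_1,\dots,\omega_m$ be the vectors
$$(g(\xi)+k\rho,\ \xi),\qquad\xi\in[\tfrac12,1]^K,\quad2q\xi\in\mathbb Z^K,\quad k=0,\dots,q^2-1,$$
listed in order of nondecreasing $k$. Then $m\ge q^{K+2}\ge\epsilon^{-p}/\kappa$.

The states are $x,y_1,\dots,y_{N-2}$, and an absorbing state of cost $\mathbf 1$. Put $j_l=l(m+1)$. For each $l$, state $x$ has an action of cost $\mathbf 1$ and index $j_l$, which leads to $y_l$. For each $i\le m$, state $y_l$ has an action of cost $\omega_i$ and index $j_l+i$, which leads to the absorbing state.

At level $j_l+i-\frac12$, where $1\le i\le m+1$, the limit vectors from $x$ are $\omega_i,\dots,\omega_m$, the vector $(1,0,\dots,0)$, and possibly $\mathbf 1$.

Let $\omega_i=(g(\xi)+k\rho,\xi)$, and take $V=\xi$. At level $j_l+i-\frac12$ the limit value is at most $g(\xi)+k\rho$. At level $j_l+i+\frac12$ we use the multiplier $\mu=(\mathbf 1-\xi)/(4K)$. At a later vector $(g(\xi')+k'\rho,\xi')$, the Lagrangian $c+\mu\cdot(d-V)$ equals
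$$g(\xi)+k'\rho+\frac{|\xi'-\xi|_2^2}{8K}\ \ge\ g(\xi)+(k+1)\rho .$$
At the two other vectors it is at least $7/8$, which is larger than $g(\xi)+(k+1)\rho$.

So the limit value increases by at least $\rho\ge2\epsilon$. For large $R$, these pairs of levels form the required chain, of length $(N-2)m$. ■

We now keep $V$ fixed. Consider triples $(\xi_i,\mu_i,\zeta_i)\in\mathbb R^K\times\mathbb R^K\times\mathbb R$, $1\le i\le n$, with all coordinates in $[-20,20]$. Put
$$\Gamma(i,l):=\zeta_l-\zeta_i-\mu_i\cdot(\xi_l-\xi_i).$$
For $0<\rho\le1$, call the sequence *$\rho$-separated* if $\operatorname{sgn}(l-i)\,\Gamma(i,l)\ge\rho$ whenever $l\ne i$.

**Lemma 5.2:** *Given a $\rho$-separated sequence of length $n$, there are a model with $K+4$ states and a chain of length $n$ which satisfy the hypotheses of Theorem 4.1(ii) with $V=\frac12\mathbf 1$, $\eta=1/4$ and $\epsilon=\rho/\kappa$.*

**Proof:** Let $\nu=1/(2K+2)$ and $\chi=\nu/40$. Replace $(\xi,\mu,\zeta)$ by
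$$(\chi\xi,\ \ \nu\mathbf 1+\chi\mu,\ \ \chi^2\zeta+\chi\nu\mathbf 1\cdot\xi).$$
This multiplies $\Gamma$ by $\chi^2$. Now the coordinates of $\xi_i$ and $\zeta_i$ lie in $[-\nu,\nu]$, while $\mu_i\ge0$ and $|\mu_i|_1\le3/4$. Put
$$\omega_l=\nu\mathbf 1+(\zeta_l,-\xi_l)\in[0,2\nu]^{K+1}.$$

The states are $x$, $y$, and $K+2$ absorbing states. The costs of the latter are $\mathbf 1$ and the vectors $\mathbf 1-e_k$, where the $e_k$ are the coordinate vectors. Each $\mathbf 1-\omega_j$ is a convex combination of these costs.

For each $j\le n$, state $x$ has an action of cost $\mathbf 1$ and index $2j-1$. Its destination is $y$ with probability $1/2$, and otherwise it is an absorbing state with mean cost $\mathbf 1-\omega_j$. For each $l\le n$, state $y$ has an action of cost $\omega_l$ and index $2l$, which leads to the absorbing state of cost $\mathbf 1$.

At level $2i-\frac12$, the choice $j=l=i$ gives the limit vector $\frac12\mathbf 1$. So the limit value is at most $1/2$.

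At level $2i+\frac12$ we use the multiplier $\mu_i$. At the limit vectors $\frac12(\mathbf 1-\omega_j+\omega_l)$, where $j\le i<l$, the Lagrangian equals
$$\tfrac12+\tfrac12\big[\Gamma(i,l)-\Gamma(i,j)\big]\ge\tfrac12+\tfrac12\chi^2\rho .$$
Every other limit vector is $(1,0,\dots,0)$ or has all coordinates at least $3/4$. There the Lagrangian is at least $5/8$. Thus the limit value increases by at least $\chi^2\rho/2$, and it remains to take $R$ large. ■

The first construction below uses lacunary series, and is modelled on the rough vertical curves in the Heisenberg group of Kozhevnikov [12] and of Antonelli and Young [5]. The second starts from the known fact that threshold functions can be represented with inverse logarithmic margin (see e.g. [8]).

**Theorem 5.3:** *There is an absolute constant $a_0>0$ with the following property. Put*
$$\alpha_K=\max\Big\{1.001,\ \frac{a_0K^{1/3}}{\log(K+1)}\Big\}.$$
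*For all small $\epsilon$, there are a model with $K+4$ states and a chain which satisfy the hypotheses of Theorem 4.1(ii) with $\eta=1/4$, and for which $n\ge\epsilon^{-\alpha_K}/\kappa$.*

**Proof:** By Lemma 5.2 it suffices to construct separated sequences. Let $\xi=\sum_j\xi^j$, $\mu=\sum_j\mu^j$ and $\zeta=\sum_{j<k}\mu^j\cdot\xi^k$ be functions of a parameter, and write $\Delta f=f(s)-f(t)$. Expanding the definition of $\Gamma$ gives
$$\Gamma(t,s)=-\sum_j\mu^j(t)\cdot\Delta\xi^j+\sum_{j<k}\big[\Delta\mu^j\cdot\xi^k(s)-\mu^k(t)\cdot\Delta\xi^j\big].\tag{5.1}$$

*The exponent $1.001$.* We use one coordinate, and set the others to zero. Let $q=113/112$, and for $j\ge0$ let $r_j=33^{-j}$ and $\Omega_j=(1089q)^j$. For $0\le t\le1$ put
$$\xi^j(t)=r_j\sin\Omega_jt,\qquad\mu^j(t)=-r_j\cos\Omega_jt .$$
Add to $\zeta$ the function $14t-\frac14\sum_jr_j^2\sin2\Omega_jt$. All three functions are then bounded by $20$.

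Let $\ell=|s-t|>0$ and $h_j=\Omega_j\ell$. Since $\sum_{k>j}r_k=r_j/32$, (5.1) yields
$$\Gamma(t,s)=14(s-t)+\sum_jr_j^2\big[\psi(\Omega_jt,\Omega_j(s-t))+E_j\big],\qquad|E_j|\le\frac{\min(2,h_j)}{16},$$
where
$$\psi(a,h)=\cos a\,[\sin(a+h)-\sin a]-\tfrac14[\sin(2a+2h)-\sin2a].$$
We have $|\psi|\le5/2$, and Taylor's formula gives $|\psi(a,h)-h/2|\le h^2$. Hence the $j$-th bracket, multiplied by $\operatorname{sgn}(s-t)$, is at least $h_j/8$ when $h_j\le1/4$, and is always at least $-3$.

Let $k$ be the first index with $h_k>1/4$. Then $r_j^2h_j=q^j\ell$ for all $j$, and $3\sum_{j\ge k}r_j^2\le13q^k\ell$. Therefore
$$\operatorname{sgn}(s-t)\,\Gamma(t,s)\ge\ell\,\big[14+14(q^k-1)-13q^k\big]=q^k\ell .$$

Put $\gamma=\log q/\log(1089q)$, so that $0.001<\gamma<0.002$. Then $q^k=\Omega_k^\gamma>(4\ell)^{-\gamma}$. Sampling at $t=i/n$, $1\le i\le n$, gives a $\frac12n^{-(1-\gamma)}$-separated sequence of length $n$. Since $1/(1-\gamma)>1.001$, this proves the first bound.

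*The growing exponent.* Order the binary words of length $m$ lexicographically. Assign orthonormal vectors to their nonempty prefixes. Let $Y_l$ be the sum of the vectors of the $m$ prefixes of $l$. Let $M_i$ be the signed sum of the vectors of the $m$ words obtained by changing the last digit of a prefix of $i$. The sign is minus if that digit becomes $1$, and plus otherwise. Then
$$|Y_l|_2^2=|M_i|_2^2=m,\qquad-M_i\cdot Y_l=\operatorname{sgn}(l-i).$$

The Johnson–Lindenstrauss lemma [10] states that, for $0<\varepsilon<1/2$, any $n\ge2$ vectors of norm $\sqrt m$ can be mapped linearly into dimension $O(\varepsilon^{-2}\log n)$ so that all inner products, including squared norms, change by at most $\varepsilon m$. Apply it with $\varepsilon=1/(4m)$, and divide the images by $\sqrt{2m}$. We obtain vectors in the unit ball, in dimension $O(m^3)$, such that
$$-\operatorname{sgn}(l-i)\,M_i\cdot(Y_l-Y_i)\ge\frac1{4m}\qquad(l\ne i).$$

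Now let the parameter $t=(t_0,\dots,t_{k-1})$ run through the $k$-tuples of such words, in lexicographic order. With $r=1/(64m)$, put $\xi^j(t)=r^jY_{t_j}$ and $\mu^j(t)=r^jM_{t_j}$.

Suppose that $s$ and $t$ first differ in position $j$. In (5.1), all terms which involve an index below $j$ vanish. The $j$-th term of the first sum has the required sign, and size at least $r^{2j}/(4m)$. The remaining terms total at most
$$2r^{2j}\big[(1-r)^{-2}-1\big]\le8r^{2j+1}=\frac{r^{2j}}{8m}.$$

So the sequence is $r^{2k}$-separated and has length $2^{mk}$. Letting $k$ vary gives the exponent $m/(2\log_2(64m))$. For large $K$ we may take $m$ of order $K^{1/3}$. For the remaining $K$ the first construction suffices, provided $a_0$ is small. ■

In particular, with five states and a single constraint, the total variation of $\beta\mapsto C^*_{(\beta,\infty)}(x,V)$ can be arbitrarily large. Thus Theorem 4.1 cannot be replaced by a uniform bound on the variation.

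Two gaps remain. Theorems 4.1(i) and 5.1 differ by a logarithmic factor. For fixed $V$, we have located the best exponent only between $\alpha_K$ and $1+K/2$.
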